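# Primal Sensitivity Determines the Round Complexity of Distributed Aggregative Optimization with Arbitrary Convex Local Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies distributed aggregative optimization with coupled affine inequalities, where each agent also has an arbitrary convex cost and constraint set. The achievable rate is shown to be governed by how the optimal decision reacts to a change of the shared resources, uniformly over linear changes of the cost. If the reaction is Lipschitz, a new primal-dual algorithm converges linearly. If it is Hölder with exponent $\alpha<1$, accuracy $\varepsilon$ takes $\tilde O(\varepsilon^{\alpha-1})$ communication rounds. Both bounds are dimension-free and optimal among span methods, the second up to logarithms. No rank condition, polyhedral structure or error bound is required, and the multipliers may depend discontinuously on the data.

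## I. INTRODUCTION

In distributed aggregative optimization [1], agents minimize a sum of costs that depend on their own decisions and on an aggregate of all decisions. Du and Meng [2] added coupled affine inequalities and proved linear convergence when every local constraint matrix has full row rank. They regard this assumption as essential, and they leave local set constraints open. The two issues are linked, because an active local constraint removes directions in which an agent can move and so destroys the rank condition.

For equality constraints and smooth strongly convex costs, optimal linear rates are known [3], [4]. Recent explicit linear rates that allow inequalities still assume full row rank [5], [6]. With set constraints or nonsmooth costs, linear convergence is usually derived from an error bound for the whole primal-dual solution [7]–[9]. Such a bound can fail in one dimension. Without it, the general rates are of order $\varepsilon^{-1}$, or $\varepsilon^{-1/2}$ under strong convexity [10]. For linear programs, Cole *et al.* [11] avoid the primal-dual error bound by fixing variables, with a complexity polynomial in the dimensions and cubic in $\log(1/\varepsilon)$.

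This article shows that, for arbitrary convex problems, most of what an error bound demands is unnecessary. An error bound controls the reaction of both decisions and multipliers to both costs and resources. Only one of these four reactions needs to be controlled. The main contributions are as follows.

- i) A primal-dual algorithm with two iteration indices is proposed. On every convex instance, its round complexity is bounded by a mixed second difference of the optimal value. Lipschitz dependence of the decision on the resources gives linear convergence, and Hölder dependence gives $\tilde O(\varepsilon^{\alpha-1})$ rounds. The two classical sublinear rates are the cases $\alpha=0$ and $\alpha=1/2$.
- ii) Matching lower bounds are proved for every $\alpha\in[0,1]$.
- iii) An explicit linear rate is derived for a class of nonsmooth, nonseparable and nonpolyhedral local costs in which error bounds can fail.

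Each step of the algorithm is one of Rockafellar's proximal method of multipliers [7]. Refining costs and resources on separate scales recalls double scaling [12] and proximity scaling [13]. Communicating copies of a method at geometric scales appear in [14]. I have not found the two-index recursion or the mixed-difference criterion in the literature.

Section II formulates the problem, Section III gives the algorithm and the bounds, Section IV treats examples, and Section V concludes.

*Notations:* Norms are Euclidean or spectral, and $\|v\|_\varepsilon:=\max\{\|v\|,\varepsilon\}$. The projection onto $\mathbb R^m_+$ is $\Pi$, and $\mathbf N(\lambda)$ is the normal cone of $\mathbb R^m_+$ at $\lambda$. The symbols $\vee,\wedge$ denote entrywise maximum and minimum, $\mathbf 1$ is the all-ones vector, and $g^*$ is the conjugate of $g$.

## II. PROBLEM FORMULATION

A network of $N$ agents solves

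$$
\min_x\ F(x):=f(x)+\sum_{i=1}^N g_i(x_i)\qquad\text{s.t.}\quad \sum_{i=1}^N A_ix_i\le\sum_{i=1}^N b_i. \tag{1}
$$

Here $f(x)=\sum_i f_i(x_i,\phi(x))$ and $\phi(x)=\frac1N\sum_i h_i(x_i)\in\mathbb R^n$. Agent $i$ owns $x_i\in\mathbb R^{d_i}$ and knows $f_i,g_i,h_i,A_i\in\mathbb R^{m\times d_i}$ and $b_i$. Put $g=\sum_i g_i$, $A=[A_1,\dots,A_N]$ and $b=\sum_i b_i$.

For a resource change $u$ and a cost change $c$, define the problem

$$
\mathrm P(u,c):\qquad V(u,c):=\inf\{F(x)-\langle c,x\rangle: Ax\le b+u\}.
$$

Call $(x,\lambda)$ a *$(u,c)$-KKT pair* if $\lambda\ge0$ and

$$
c\in\partial F(x)+A^T\lambda,\qquad Ax-b-u\in\mathbf N(\lambda). \tag{2}
$$

The residual $\operatorname{res}(x,\lambda)$ is the infimum of $\|(u,c)\|$ over all $(u,c)$ satisfying (2).

**Assumption 1.**

- i) The maps $f_i,h_i$ are differentiable. The function $f$ is $\nu$-strongly convex with $L$-Lipschitz gradient, where $0\le\nu\le L\le\kappa\nu$ and $\kappa\ge1$.
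- ii) Each $g_i$ is proper, closed and convex, and agent $i$ can evaluate its proximal map.
- iii) $A\ne0$, and a $(0,0)$-KKT pair $(x^*,\lambda^*)$ exists.

**Remark 1.** As in [2], the individual $f_i$ need not be convex. Set constraints enter through $g_i$. The case $\nu=L=0$, $\kappa=1$ is allowed, so problems with no smoothness and no strong convexity are included.

**Assumption 2.** The graph is undirected and connected, with diameter $\Delta\ge1$. A breadth-first spanning tree is fixed, and the agents know $\nu$, $L$ and $\|A\|$.

Thus a sum of local vectors reaches all agents in at most $2\Delta$ rounds.

The central quantity is the mixed difference

$$
I(u,c):=V(u,c)-V(u,0)-V(0,c)+V(0,0).
$$

For $\varepsilon\ge0$, let $\chi_\varepsilon\in[0,\infty]$ be the least constant such that

$$
|I(u,c)|\le\chi_\varepsilon\|u\|_\varepsilon\|c\|_\varepsilon \tag{3}
$$

whenever the four values are finite. It is nonincreasing in $\varepsilon$. Condition (3) does not restrict the curvature of $V(\cdot,0)$ or $V(0,\cdot)$.

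For $\alpha\in[0,1]$, call (1) *$(C,\alpha)$-stable* if, for every $c$ and every feasible $u$, some minimizer of $\mathrm P(u,c)$ lies within $C\|u\|^\alpha$ of some minimizer of $\mathrm P(0,c)$.

**Lemma 1.** Suppose that $\nu>0$ or that $\operatorname{dom}g$ is bounded.

- i) If (1) is $(C,\alpha)$-stable, then $\chi_\varepsilon\le C\varepsilon^{\alpha-1}$ for $\varepsilon>0$. If $\alpha=1$, then $\chi_0\le C$.
- ii) Suppose that $\operatorname{dom}g$ is bounded and contains a point with $Ax<b$. If stability holds only for $(u,c)$ near $0$, the bounds in i) hold after adding a constant independent of $\varepsilon$.
- iii) If $g=0$, $\nu>0$ and $A$ has full row rank, then (1) is $(\sqrt\kappa/\sigma_{\min}(A),1)$-stable.

*Proof.* See Appendix A. ∎

## III. MAIN RESULTS

We first describe one step. Given $(\bar x,\bar\lambda)$ and stepsizes $\tau,\sigma>0$, put

$$
\lambda(x)=\Pi[\bar\lambda+\sigma(Ax-b)],\qquad 
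\Phi(x)=f(x)+\frac{\|\lambda(x)\|^2}{2\sigma}+\frac{\|x-\bar x\|^2}{2\tau}.
$$

The *exact step* is $\hat x=\arg\min(\Phi+g)$, $\hat\lambda=\lambda(\hat x)$. The function $\Phi$ is $\mu$-strongly convex and $\ell$-smooth, with $\mu=\nu+1/\tau$ and $\ell=L+1/\tau+\sigma\|A\|^2$. Block $i$ of its gradient is

$$
\nabla_1f_i(x_i,\phi(x))+\frac{\nabla h_i(x_i)}N\sum_j\nabla_2f_j(x_j,\phi(x))+A_i^T\lambda(x)+\frac{x_i-\bar x_i}{\tau},
$$

which requires two consecutive network sums.

Let $B=\sqrt{\tau\sigma}\|A\|$ and $w=\min\{\sqrt{\tau\mu},B\}$. The procedure $\mathrm{Step}(\bar x,\bar\lambda,\tau,\sigma,\eta)$ performs $S=\lceil\log_2(w/\eta)\rceil$ successive runs of FISTA [15] on $\Phi+g$, starting from $\bar x$. Each run has $T=\lceil4\sqrt{\ell/\mu}\rceil$ iterations with stepsize $1/\ell$. The procedure returns the last iterate $x$ and $\lambda(x)$.

> **Algorithm 1: Two-Index Distributed Primal-Dual Algorithm**
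>
> Choose $\chi\ge1/\|A\|$ and $\theta\in(0,1]$. Set $a=1+\theta$, $H=40\chi/\theta$ and $\eta=\theta/32$.
>
> **Initialization:** Choose $x^0$ and a common $\lambda^0$. Set $x_{-1,q}=x^0$ and $\lambda_{p,-1}=\lambda^0$ for all $p,q\ge0$.
>
> **Stage $k=0,1,\dots$:** For all $p,q\ge0$ with $p+q=k$, compute in parallel
> $$\tau_{p,q}=H(2a^2)^{q-p},\qquad\sigma_{p,q}=H(2a^2)^{p-q},$$
> $$(x_{p,q},\lambda_{p,q})=\mathrm{Step}(x_{p-1,q},\lambda_{p,q-1},\tau_{p,q},\sigma_{p,q},\eta).$$
> Agent $i$ stores its own block of each $x_{p,q}$ and a copy of each $\lambda_{p,q}$.

**Remark 2.** The decision and the multiplier come from different predecessors. The decision comes from the one with the smaller cost residual, and the multiplier from the one with the smaller resource residual. The next lemma is what allows a step to keep both advantages.

**Lemma 2.** Let $(x,\lambda)$ be a $(u,c)$-KKT pair and $(x',\lambda')$ a $(u',c')$-KKT pair. Put $M=V(u,c')+V(u',c)-V(u,c)-V(u',c')$. Then

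$$
\langle\lambda-\lambda',u-u'\rangle\le M\le\langle x-x',c-c'\rangle, \tag{4}
$$

$$
|M|\le\chi_\varepsilon(\|u\|_\varepsilon+\|u'\|_\varepsilon)(\|c\|_\varepsilon+\|c'\|_\varepsilon). \tag{5}
$$

*Proof.* See Appendix B. ∎

**Lemma 3.** Let $B\ge1$ and $\eta\le1/2$. The exact step is a $(u,c)$-KKT pair with

$$
c=(\bar x-\hat x)/\tau,\qquad u=(\hat\lambda-\bar\lambda)/\sigma. \tag{6}
$$

The output $(x,\lambda)$ of Step satisfies

$$
\|x-\hat x\|\le\eta\tau\|c\|,\qquad\|\lambda-\hat\lambda\|\le\eta\sqrt{\tau\sigma}\,\|c\|. \tag{7}
$$

It is obtained in $O\big(\Delta[(B+\sqrt\kappa)\log(1/\eta)+\sqrt\kappa\log\kappa]\big)$ rounds.

*Proof.* See Appendix C. ∎

A final correction turns closeness to an approximate KKT pair into a small residual. With $K=L+\|A\|$ and $z=(x,\lambda)$, define

$$
z^+=\Big(\operatorname{prox}_{g/K}\big(x-\tfrac1K(\nabla f(x)+A^T\lambda)\big),\ \Pi\big[\lambda+\tfrac1K(Ax-b)\big]\Big).
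$$

**Lemma 4.** For all $z$ and $\hat z$, $\ \operatorname{res}(z^+)\le6K\|z-\hat z\|+2\operatorname{res}(\hat z)$.

*Proof.* See Appendix D. ∎

From now on, Assumptions 1 and 2 hold. Let $R>0$ be any upper bound on $\|x^0-x^*\|$ and $\|\lambda^0-\lambda^*\|$, and put $r=R/(5\chi)$.

**Theorem 1.** Let $P\ge0$ be an integer, and suppose that $\chi\ge\chi_\delta$ for $\delta=r(2a)^{-P}$. Then the exact step $(\hat x,\hat\lambda)$ at index $(P,P)$ is a $(u,c)$-KKT pair with

$$
\|u\|,\|c\|\le\frac{R}{5\chi}2^{-P},\qquad\|x_{P,P}-\hat x\|,\ \|\lambda_{P,P}-\hat\lambda\|\le\frac R4\,2^{-P}.
$$

*Proof.* Define

$$
\beta_{p,q}=ra^q(2a)^{-p},\qquad\gamma_{p,q}=ra^p(2a)^{-q}.
$$

For $0\le p,q\le P$, both numbers are at least $\delta$. Dropping the indices, we have $\tau\gamma=H\beta$, $\sigma\beta=H\gamma$ and $\tau\sigma=H^2$. We show by induction on $p+q$ that the exact step at $(p,q)$, with the residuals (6), satisfies

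$$
\|u\|\le\beta,\quad\|c\|\le\gamma,\quad\|x_{p,q}-\hat x\|\le\eta H\beta,\quad\|\lambda_{p,q}-\hat\lambda\|\le\eta H\gamma. \tag{8}
$$

By (7), the last two bounds follow from the second.

Write $\bar x=x_{p-1,q}$ and $\bar\lambda=\lambda_{p,q-1}$. There is a $(u',c')$-KKT pair $(x',\lambda')$ with

$$
\|u'\|\le4\beta,\qquad\|c'\|\le\gamma/a,\qquad\|\bar x-x'\|\le4\eta H\beta=4\eta\tau\gamma. \tag{9}
$$

For $p\ge1$, take the exact step at $(p-1,q)$ and use $\beta_{p-1,q}=2a\beta\le4\beta$ and $\gamma_{p-1,q}=\gamma/a$. For $p=0$, take $(x^*,\lambda^*)$ and use $R=4\eta Hr\le4\eta H\beta$. In the same way, there is a $(u'',c'')$-KKT pair $(x'',\lambda'')$ with

$$
\|u''\|\le\beta/a,\qquad\|c''\|\le4\gamma,\qquad\|\bar\lambda-\lambda''\|\le4\eta\sigma\beta. \tag{10}
$$

Let $s=\max\{\|u\|/\beta,\|c\|/\gamma\}$, and suppose that $s>1$.

First let $\|c\|=s\gamma$. The right inequality in (4), together with (5) at $\varepsilon=\delta$, gives

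$$
\langle\hat x-x',c-c'\rangle\ge-\chi(5s\beta)(2s\gamma).
$$

We have $\hat x-x'=-\tau c+(\bar x-x')$ and $\|c-c'\|\le2s\gamma$. Hence (9) yields

$$
\tau\langle c,c-c'\rangle\le10\chi s^2\beta\gamma+8\eta\tau s\gamma^2.
$$

The left side is at least $\tau s^2\gamma^2(1-1/a)\ge\tau s^2\gamma^2\theta/2$. Dividing by $\tau s^2\gamma^2$ gives the contradiction

$$
\frac\theta2\le\frac{10\chi}H+\frac{8\eta}s<\frac\theta4+\frac\theta4. \tag{11}
$$

Now let $\|u\|=s\beta$. The left inequality in (4) and (5) give $\langle\hat\lambda-\lambda'',u-u''\rangle\le10\chi s^2\beta\gamma$. Since $\hat\lambda-\lambda''=\sigma u+(\bar\lambda-\lambda'')$, (10) yields

$$
\sigma s^2\beta^2\theta/2\le\sigma\langle u,u-u''\rangle\le10\chi s^2\beta\gamma+8\eta\sigma s\beta^2.
$$

This is (11) again. Therefore $s\le1$, which proves (8). Finally, $\beta_{P,P}=\gamma_{P,P}=r2^{-P}$ and $\eta Hr=R/4$. ∎

We can now state the main result. Put

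$$
Q=\Delta\big(\chi\|A\|+\sqrt\kappa\log(2\kappa)\big),\qquad z_P=(x_{P,P},\lambda_{P,P}).
$$

**Theorem 2.**

- i) *(Linear convergence.)* Let $\chi\ge\chi_0$ and $\theta=1$. Every stage takes $O(Q)$ rounds, and after stage $2P$,
$$\operatorname{res}(z_P^+)\le3KR\,2^{-P}.$$
If $\nu>0$, then also $\|x_{P,P}-x^*\|\le\big(\frac12+\frac1{5\nu\chi}\big)R\,2^{-P}$.
- ii) *(General instances.)* Let $\varepsilon>0$ and $\chi\ge\chi_{\varepsilon/33}$. Enlarge $R$ if necessary so that $R\ge\chi\varepsilon$, and put $\Gamma=\log(2KR/\varepsilon)$. A pair with residual at most $\varepsilon$ is obtained in $O\big(Q\,\Gamma^2\log(2+\Gamma)\big)$ rounds.
- iii) Under Lemma 1-i) or 1-ii), residual $\varepsilon$ takes $O(\log(1/\varepsilon))$ rounds if $\alpha=1$, and $O(\varepsilon^{\alpha-1}\log^3(1/\varepsilon))$ rounds if $\alpha<1$.

*Proof.* i) Every step has $B=40\chi\|A\|$ and $\eta=1/32$, so Lemma 3 gives the cost of a stage. Theorem 1, Lemma 4 and $1/\chi\le K$ give

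$$
\operatorname{res}(z_P^+)\le\sqrt2\big(\tfrac64+\tfrac25\big)KR\,2^{-P}\le3KR\,2^{-P}.
$$

Let $\nu>0$. For feasible $u$, the minimizer $x(u,c)$ is unique and $1/\nu$-Lipschitz in $c$, and $\nabla_cV(u,c)=-x(u,c)$. Differentiating $I(u,\cdot)$ at $0$ and using (3) gives $\|x(u,0)-x^*\|\le\chi\|u\|$. Thus $\|\hat x-x^*\|\le\chi\|u\|+\|c\|/\nu$, and Theorem 1 gives the distance bound.

ii) Take $P=\lceil\log_2(6r/\varepsilon)\rceil\ge1$ and $\theta=1/P$. Then $P=O(\Gamma)$ and $\varepsilon/12<r2^{-P}\le\varepsilon/6$. Since $a^P\le e$, we have $r(2a)^{-P}\ge\varepsilon/33$, so Theorem 1 applies.

At the last index $(P,P)$, use the smaller tolerance $\eta'=1/(3KH)$. By (7), the exact step $\hat z$ there satisfies

$$
\|z_P-\hat z\|\le\frac{\sqrt2\,\varepsilon}{18K},\qquad\operatorname{res}(\hat z)\le\frac{\sqrt2\,\varepsilon}6.
$$

Lemma 4 gives $\operatorname{res}(z_P^+)\le2\sqrt2\,\varepsilon/3<\varepsilon$.

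Here $B=40P\chi\|A\|$ and $\eta=1/(32P)$, so each earlier stage takes $O(QP\log(2P))$ rounds. Since $\chi\le R/\varepsilon$, we have $\log(1/\eta')=O(\Gamma)$, so the last step takes $O(QP\Gamma)$ rounds. Summing proves ii).

iii) Insert the bounds of Lemma 1 into i) and ii). ∎

**Remark 3.** A bounded domain always gives $\alpha=0$. Strong convexity with locally bounded multipliers gives $\alpha=1/2$ locally, since then $\nu\|x-x'\|^2\le\|\lambda-\lambda'\|\|u\|$. Lemma 1-iii) covers the setting of [2], with full row rank needed only for the stacked matrix. The proofs of Theorems 1, 2-i) and 2-ii) remain valid for any closed convex cone of multipliers.

**Remark 4.** A message in stage $k$ has at most $(k+1)(m+n)$ entries. Executing the steps one at a time reduces this to $m+n$, at the price of one more logarithmic factor in the rounds. Unlike [2], the algorithm uses exact sums over a tree.

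To state the lower bounds, call an algorithm a *span method* if it obeys the following rules. Agent $i$ starts with the zero vectors and $b_i$. Between rounds it may apply linear combinations, $A_i$, $A_i^T$, $\Pi$, and gradients and proximal maps of its costs, any number of times. In a round it may send any number of its vectors in $\mathbb R^m$ to its neighbors. The instances below have $h_i=0$ and adapt the standard chain construction [4], [16].

**Theorem 3.** On every graph of diameter $\Delta$, the following hold for span methods, on instances with $\kappa=1$, $L\le1$ and $\|A\|\le2$.

- i) For all $\chi\ge2$, $R>0$ and $k\ge0$, there is a $(\chi,1)$-stable instance with $\|x^*\|,\|\lambda^*\|\le R$ on which the residual after $k$ rounds is at least
$$\frac R{2\chi}\exp\Big(-\frac k{\Delta(\chi-1)}\Big).$$
- ii) Let $0\le\alpha<1$ and $m=\lfloor C(2\varepsilon)^{\alpha-1}\rfloor\ge2$. There is a $(C,\alpha)$-stable instance with $\|x^*\|,\|\lambda^*\|\le C(2\varepsilon)^\alpha$ on which residual $\varepsilon$ requires at least $\Delta(m-1)$ rounds.

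*Proof.* Take scalar variables $y_1,\dots,y_m$, the cost $f=\frac\nu2\|y\|^2$, and the constraints

$$
-y_1\le-\beta,\qquad\rho y_{j-1}-y_j\le0\quad(2\le j\le m).
$$

Two agents at distance $\Delta$ own the odd and the even variables, respectively. The first holds $b$, and all other agents only relay.

Until a variable of index at least $j\ge2$ becomes nonzero, all vectors in $\mathbb R^m$ vanish beyond entry $j$. During that time, a nonzero entry $j$ can originate only at the owner of $y_{j-1}$, after $y_{j-1}$ has become nonzero. It must then travel to the owner of $y_j$. By induction, $y_j=0$ before round $(j-1)\Delta$.

Moreover, if $y_{t+1}=0$ and $Ay\le b+u$, chaining the constraints gives

$$
\beta\rho^t\le\sum_{j=1}^{t+1}\rho^{t+1-j}u_j. \tag{12}
$$

i) Take $g=0$, $\rho=1-1/\chi$, $\nu=1/\chi$, $\beta=R\sqrt{1-\rho^2}$, $t=\lfloor k/\Delta\rfloor+1$ and $m=t+1$. Then $\|A^{-1}\|\le\chi$, so Lemma 1-iii) gives stability. The vectors $y_j^*=\beta\rho^{j-1}$ and $\lambda^*=-\nu A^{-T}y^*\ge0$ form a KKT pair, and both have norm at most $R$. By (12) and the Cauchy–Schwarz inequality,

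$$
\|u\|\ge R(1-\rho^2)\rho^t\ge\frac R{2\chi}\rho^{k/\Delta}.
$$

It remains to use $\log(1/\rho)\le1/(\chi-1)$.

ii) Take $\rho=1$, $\nu=1/m$ and $\beta=2\varepsilon\sqrt m$, and let $g$ be the indicator of $[0,\beta]^m$. A KKT pair is $y^*=\beta\mathbf 1$, $\lambda_j^*=\beta(m-j+1)/m$. Both norms are at most $2m\varepsilon\le C(2\varepsilon)^\alpha$. While $y_m=0$, (12) gives $\|u\|\ge2\varepsilon$.

To verify stability, take KKT pairs for $(u,c)$ and $(0,c)$, which exist because the constraints are polyhedral. Let $(v,\xi)$ be their difference, and set $v_0=\xi_{m+1}=0$. Monotonicity of the scalar normal cones gives

$$
\xi_j(v_{j-1}-v_j-u_j)\ge0,\qquad \nu v_j\le\xi_j-\xi_{j+1}\ \text{ whenever }v_j>0.
$$

Suppose that $\max_jv_j>\|u\|_1$. Choose a level $\zeta\in(0,\max_jv_j)$ outside all closed intervals with endpoints $v_j$ and $v_j+u_j$. On a maximal run $j_1,\dots,j_2$ of indices with $v_j>\zeta$, the first relation gives $\xi_{j_1}\le0\le\xi_{j_2+1}$. Summing the second over the run gives $0<\xi_{j_1}-\xi_{j_2+1}$, a contradiction.

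The same argument applies to $-v$. Thus $\|v\|_\infty\le\|u\|_1$, and so $\|v\|\le m\|u\|$. The box also gives $\|v\|\le2m\varepsilon$. Therefore $\|v\|\le m(2\varepsilon)^{1-\alpha}\|u\|^\alpha\le C\|u\|^\alpha$. ∎

## IV. EXAMPLES

Two analytical examples illustrate the reach of Theorem 2.

*A problem without an error bound.* Minimize $g(x)=\frac34|x|^{4/3}-x$ subject to $x\le0$. The unique KKT pair is $(0,1)$. For small $t>0$, the pair $(t^3,1-t)$ has residual $t^3$ but distance at least $t$ from $(0,1)$, so no linear error bound holds.

The method of multipliers with fixed penalty $\sigma$ and $\lambda_0=0$ generates such pairs, with $t_k=t_{k+1}+\sigma t_{k+1}^3$. Its primal error is therefore of order $k^{-3/2}$. However, $x(u,c)=\min\{u,(1+c)^3\}$ is 1-Lipschitz in $u$. The argument of Lemma 1-i) gives $\chi_0\le1$, so Algorithm 1 converges linearly.

*Substitutable resources.* Say that a proper closed convex function $\psi$ with bounded domain is *of substitutes type* if

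$$
\psi^*(y)+\psi^*(y')\ge\psi^*((y-t\mathbf 1)\vee y')+\psi^*(y\wedge(y'+t\mathbf 1)) \tag{13}
$$

for all $y,y'$ and $t\ge0$. This is the continuous gross-substitutes property, or $M^\natural$-convexity [17]. It holds for indicators of polymatroids. It also holds for every random-utility model $\psi^*(y)=\mathbb E\max\{0,\max_j(y_j+\xi_j)\}$ with integrable $\xi$, whatever its distribution.

**Proposition 1.** Let $A_i=I_m$ for all $i$. Suppose the resources are partitioned into groups of size at most $m_0$, and each $g_i$ is a sum over the groups of functions of substitutes type. Then $\chi_0\le2m_0\sqrt\kappa$. Hence residual $\varepsilon\le KR$ takes

$$
O\Big(\Delta\sqrt\kappa\,\big(m_0\sqrt N+\log(2\kappa)\big)\log(2KR/\varepsilon)\Big)
$$

rounds, with an absolute constant.

*Proof.* See Appendix E. ∎

## V. CONCLUSION

Linear convergence survives arbitrary convex set constraints as long as the optimal decision is Lipschitz in the resources. More generally, the Hölder exponent of that dependence fixes the optimal dimension-free exponent of the round complexity. Optimality here is in the worst case over span methods, so a particular instance may be easier. It remains open whether the linear rate can be kept in this generality with messages of fixed length.

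## APPENDIX A: PROOF OF LEMMA 1

i) Fix $c$ and a feasible $u$. The functions $t\mapsto V(u,tc)$ and $t\mapsto V(0,tc)$ are finite and concave. Wherever one of them is differentiable, its derivative is $-\langle c,x\rangle$ for every minimizer $x$ of the corresponding problem. Integrating the difference over $[0,1]$ gives $|I(u,c)|\le C\|u\|^\alpha\|c\|$. Now use $\|u\|^\alpha\le\varepsilon^{\alpha-1}\|u\|_\varepsilon$.

ii) Let $D$ be the diameter of $\operatorname{dom}g$, let $x^s$ be the strictly feasible point, and put $G=F(x^s)-\min F$. Choose $\delta>0$ so that $Ax^s\le b-\delta\mathbf 1$ and stability holds for $\|u\|,\|c\|\le\delta$. In that region, the proof of i) applies.

If $\|u\|\ge\delta$, the same integration gives $|I|\le D\|c\|\le(D/\delta)\|u\|\|c\|$.

Finally, let $\|u\|\le\delta\le\|c\|$. On the ball of radius $\delta$, the convex function $V(\cdot,c)$ has oscillation at most $G+D\|c\|$. Hence $|V(u,c)-V(0,c)|\le(G+D\|c\|)\|u\|/\delta$. Applying this also with $c=0$ gives $|I|\le(2G/\delta^2+D/\delta)\|u\|\|c\|$.

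iii) Write $v=x-x'$ and $e=\nabla f(x)-\nabla f(x')$. Multiplying $\langle v,e\rangle\ge\nu\|v\|^2$ by $\langle v,e\rangle\ge\|e\|^2/L$ gives

$$
\|v\|\|e\|\le\sqrt\kappa\,\langle v,e\rangle. \tag{14}
$$

For KKT pairs of $\mathrm P(u,c)$ and $\mathrm P(0,c)$, we have $e=-A^T(\lambda-\lambda')$ and $\langle\lambda-\lambda',Av-u\rangle\ge0$. Thus $\langle v,e\rangle\le\|u\|\|e\|/\sigma_{\min}(A)$. Combine this with (14), noting that $e=0$ forces $v=0$. ∎

## APPENDIX B: PROOF OF LEMMA 2

The point $x$ solves $\mathrm P(u,c)$ and is feasible for $\mathrm P(u,c')$. Therefore

$$
V(u,c')\le V(u,c)-\langle c'-c,x\rangle.
$$

It also minimizes $F(y)-\langle c,y\rangle+\langle\lambda,Ay-b-u\rangle$, with minimum value $V(u,c)$. Testing on points with $Ay\le b+u'$ gives

$$
V(u',c)\ge V(u,c)-\langle\lambda,u'-u\rangle.
$$

Both inequalities also hold with the pairs exchanged. So $V(u,c')$ and $V(u',c)$ are finite, and adding each inequality to its exchanged version proves (4). Note that the right inequality in (4) uses only primal optimality.

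Taking $(x^*,\lambda^*)$ as one of the pairs shows that $V(u,0)$, $V(u',0)$, $V(0,c)$ and $V(0,c')$ are finite. Since $M=I(u,c')+I(u',c)-I(u,c)-I(u',c')$, (3) gives (5). ∎

## APPENDIX C: PROOF OF LEMMA 3

The optimality condition for $\hat x$ and the characterization of $\Pi$ give (6).

Let $\Psi=\Phi+g$. The convex function $\frac12\|\Pi[\cdot]\|^2$ has the 1-Lipschitz gradient $\Pi$. It therefore exceeds its linearization by at least half the squared difference of the gradients. Adding the strong convexity inequality for the remaining terms yields

$$
\Psi(x)-\Psi(\hat x)\ge\frac\mu2\|x-\hat x\|^2+\frac1{2\sigma}\|\lambda(x)-\hat\lambda\|^2.
$$

By [15, Theorem 10.34], $T$ iterations of FISTA from any $y$ give

$$
\Psi(x)-\Psi(\hat x)\le\frac{2\ell\|y-\hat x\|^2}{(T+1)^2}\le\frac\mu8\|y-\hat x\|^2.
$$

So each run halves the distance to $\hat x$ and ends with $\|\lambda(x)-\hat\lambda\|\le\frac12\sqrt{\sigma\mu}\|y-\hat x\|$. In addition, $\|\lambda(x)-\hat\lambda\|\le\sigma\|A\|\|x-\hat x\|$. Since $\|\bar x-\hat x\|=\tau\|c\|$, after $S$ runs

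$$
\|x-\hat x\|\le2^{-S}\tau\|c\|,\qquad\|\lambda(x)-\hat\lambda\|\le2^{-S}w\sqrt{\tau\sigma}\|c\|.
$$

As $w\ge1$ and $2^{-S}w\le\eta$, this proves (7).

For the cost, $\ell/\mu\le\kappa+B^2/(\tau\mu)$ gives $T\le5(\sqrt\kappa+B/w)$, and $S\le\log_2(2/\eta)+\log_2w$. We also have $\log_2w\le w$ and $\sqrt\kappa\log_2w\le\sqrt\kappa\log_2B\le\sqrt\kappa\log_2\kappa+B$. Hence

$$
ST\le5(B+\sqrt\kappa)\log_2(2/\eta)+5\sqrt\kappa\log_2\kappa+10B.
$$

Each iteration takes at most $4\Delta$ rounds, and the final $\lambda(x)$ takes $2\Delta$ more. ∎

## APPENDIX D: PROOF OF LEMMA 4

Let $\mathcal M(z)=(\nabla f(x)+A^T\lambda,\ b-Ax)$, which is $K$-Lipschitz, and let $\mathcal N(z)=\partial g(x)\times\mathbf N(\lambda)$. Condition (2) reads $(c,-u)\in(\mathcal M+\mathcal N)(z)$.

With the nonexpansive map $J=(\mathrm{Id}+\mathcal N/K)^{-1}$, we have $z^+=J(z-\mathcal M(z)/K)$. Thus

$$
K(z-z^+)+\mathcal M(z^+)-\mathcal M(z)\in(\mathcal M+\mathcal N)(z^+),
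$$

so $\operatorname{res}(z^+)\le2K\|z-z^+\|$.

For any $e\in(\mathcal M+\mathcal N)(\hat z)$, we have $\hat z=J(\hat z-\mathcal M(\hat z)/K+e/K)$. Therefore $\|z^+-\hat z\|\le2\|z-\hat z\|+\|e\|/K$. The triangle inequality completes the proof. ∎

## APPENDIX E: PROOF OF PROPOSITION 1

First take $f=0$ and a single group. Each $g_i^*$ is Lipschitz, so its mollification $G_i$ at radius $\delta$ converges to it uniformly as $\delta\downarrow0$. Mollification preserves (13).

Taking $t=0$ in (13) shows that $\nabla^2G_i$ has nonpositive off-diagonal entries. Taking $y=y'+t\mathbf 1+se_j$, with $s,t\downarrow0$, shows that it has nonnegative row sums. Let $W$ be any symmetric matrix with these two properties. If $v_j>\zeta>0$ for $j\in J$ and $v_l<\zeta$ for $l\notin J$, then

$$
\sum_{j\in J}(Wv)_j=\sum_{j\in J}(W\mathbf 1)_jv_j-\sum_{j\in J,\,l\notin J}W_{jl}(v_j-v_l)\ge0. \tag{15}
$$

This is the usual maximum principle for resistive networks.

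Define

$$
V_\delta(u,c)=\max_{\lambda\ge0}\Big\{-\sum_iG_i(c_i-\lambda)-\langle\lambda,b+u\rangle-\frac\delta2\|\lambda\|^2\Big\}.
$$

Fix $u$, and let $v$ be the difference of the maximizers for $c$ and $c'$. Subtracting their optimality conditions gives

$$
\sum_iW_i\big(v-(c_i-c_i')\big)+\delta v+\xi=0, \tag{16}
$$

where each $W_i$ is an average of Hessians of $G_i$, and $\xi_jv_j\ge0$ for all $j$.

Put $t_j=\max_i|c_{ij}-c'_{ij}|$, and suppose that $\max_jv_j>2\sum_jt_j$. Choose $\zeta\in(0,\max_jv_j)$ outside all the intervals $[v_j-t_j,v_j+t_j]$. Summing (16) over $J=\{j:v_j>\zeta\}$ and applying (15) to each $v-(c_i-c_i')$ gives $\delta\sum_{j\in J}v_j\le0$, a contradiction. By symmetry, $\|v\|_\infty\le2\sum_jt_j$, so $\|v\|\le2m_0\|c-c'\|$.

The gradient of $V_\delta$ in $u$ is minus the maximizer. Integrating from $u'$ to $u$ gives

$$
|V_\delta(u,c')+V_\delta(u',c)-V_\delta(u,c)-V_\delta(u',c')|\le2m_0\|u-u'\|\|c-c'\|. \tag{17}
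$$

As $\delta\downarrow0$, $V_\delta$ tends to the Lagrangian dual value. This equals $V$, because $V(\cdot,c)$ is proper, convex and lower semicontinuous when $\operatorname{dom}g$ is bounded. So $V$ satisfies (17) for feasible $u,u'$. With several groups the value functions add, and the Cauchy–Schwarz inequality preserves (17). This also settles affine $f$, which only shifts $c$.

Now let $\nu>0$, and let $x$ and $x'$ solve $\mathrm P(u,c)$ and $\mathrm P(0,c)$. They also solve the problems without $f$ whose cost changes are $c-\nabla f(x)$ and $c-\nabla f(x')$, respectively. With $e=\nabla f(x)-\nabla f(x')$, the right inequality in (4) and (17) give

$$
\langle x-x',e\rangle\le2m_0\|u\|\|e\|.
$$

By (14), $\|x-x'\|\le2m_0\sqrt\kappa\|u\|$. Lemma 1-i) bounds $\chi_0$, and Theorem 2-i) with $\|A\|=\sqrt N$ gives the round count. ∎
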